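# Accelerated consensus in high-order multi-agent systems by non-periodic sampling alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast identical linear agents can reach consensus when the gains are fixed and only the sampling instants may be designed. Each agent uses its own current state and the last sampled outputs of its neighbors. Sampling is synchronous, exactly timed and noise-free. The graph is fixed, undirected, connected and unknown. For chains of three or more integrators, with any gains that stabilize the local loop, we prove that one schedule can guarantee a rate proportional to a nondecreasing function $\rho(g)$ of the spectral gap $g$ if and only if $\int_0\rho(g)g^{-3/2}dg<\infty$. The sampling intervals stay in a compact subset of $(0,\infty)$, and a given accuracy can be reached after $g^{-1/2}\,\mathrm{polylog}(1/g)$ exchanges. Under continuous communication, the same agents are known to be unstable on graphs with a small gap. Single and double integrators need order $1/g$ exchanges in the worst case, under every schedule.

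## I. Introduction

In sampled-data control, variation of the sampling interval is usually treated as a disturbance, and one looks for a bound on the interval below which stability survives [3]. This approach has been widely applied to multi-agent systems [4], [5]. Zareh *et al.* [2] applied it to double integrators that know their own state continuously and receive their neighbors' states at non-periodic instants. In [1] they gave linear matrix inequalities that involve the graph only through a bound on the second largest eigenvalue $\lambda_2$ of its weighted adjacency matrix. They left open an analytic description of the role of $\lambda_2$.

Two difficulties arise when the gap $g=1-\lambda_2$ is small. First, standard protocols converge at a rate of order $g$. Montijano *et al.* [6], Olshevsky [7] and Dai *et al.* [8] obtain faster protocols by tuning coefficients to the spectrum or the size of the network. Second, Tegling *et al.* [9] proved that, for three or more integrators, the standard continuous protocol with any fixed gains is unstable once the gap is small enough. Known remedies for this *scale fragility* change the controller [9], [10].

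In this paper the controller is the one of [1], extended to any order $m$, and its gains are given. We design only the sampling instants, with no information on the graph. We determine, up to constant factors, all nondecreasing rates $\rho(g)$ that can be guaranteed in this way. The answer involves the condition

$$\int_0^{1/4}\frac{\rho(g)}{g^{3/2}}\,dg<\infty, \tag{1}$$

which holds for $\sqrt g/\ln^2(1/g)$ and fails for $\sqrt g/\ln(1/g)$.

| Integrators | Attainable rates per exchange | Attainable rates per unit time |
|---|---|---|
| $m=1$ | exactly $\rho=O(g)$ | exactly $\rho=O(g)$ |
| $m=2$ | exactly $\rho=O(g)$ | exactly those satisfying (1) |
| $m\ge3$ | exactly those satisfying (1) | exactly those satisfying (1) |

Thus the orders that are fragile under continuous communication are precisely those for which timing gives an almost quadratic saving in communication. The reason is that a suitable sampling pattern destabilizes the mean motion of such agents. We use $O(\ln\eta)$ exchanges of this pattern to imitate one averaging step of length $\eta$. Acceleration per exchange is impossible if the mean motion is uniformly exponentially stable, or if a finite pattern is repeated forever.

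Several ingredients are classical. Acceleration by long steps goes back to Young [11]. Orderings of the steps and distributions of their lengths are studied in [12]–[14]. Condition (1) is, after the substitution $g=u^2$, the condition of Ivanov and Totik [15] for fast decreasing polynomials, and our proof of its necessity is a standard logarithmic-integral argument. In those works the steps or the polynomial can be chosen freely. Our contribution is to reach the same limit with fixed gains and bounded sampling intervals, and to find the orders for which this is possible.

Section II collects preliminaries and Section III states the problem. Section IV contains the results and their proofs, the main one being Theorem 8. Section V gives examples and Section VI concludes.

## II. Notation and Preliminaries

Graphs are finite, simple, undirected and connected, with $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$. With $A_d$ the adjacency matrix, the weighted adjacency matrix is $W_d=\operatorname{diag}(\delta_i)^{-1}A_d$. It is self-adjoint for the degree-weighted inner product, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$. The *gap* is $1-\lambda_2$.

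The letters $C$ and $\alpha$ denote positive constants that may change from line to line. They never depend on the graph, its eigenvalues or time.

We use the following fact [16]. If $F$ is a polynomial and $z_0$ lies in a bounded simply connected domain, then $\ln|F(z_0)|$ is at most the boundary average of $\ln|F|$ with respect to harmonic measure at $z_0$.

Let $\sigma_1,\sigma_2,\ldots=\frac12,\frac14,\frac34,\frac18,\ldots$ be the binary van der Corput sequence. Its first $2^r-1$ terms are the multiples of $2^{-r}$ in $(0,1)$, so $\sigma_j\ge1/(2j)$. For every interval $I\subset(0,1)$ one has [17, Ch. 2]

$$\big|\#\{j\le k:\sigma_j\in I\}-k|I|\big|\le C\ln(2k). \tag{2}$$

**Lemma 1.** Let $\chi$ be integrable on $(0,1)$.

(a) If $\chi$ is nonnegative and nonincreasing, then $\sum_{j\le k}\chi(\sigma_j)\le2k\int\chi$.

(b) Suppose that the sublevel sets of $\chi$ are intervals, that $\chi\ge\chi_-$, and that $\chi(\sigma_j)\le\chi_+$ for $j\le k$. Then
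$$\sum_{j\le k}\chi(\sigma_j)\le k\int\chi+C(\chi_+-\chi_-)\ln(2k).$$

*Proof:* For (a), take $2^{r-1}\le k<2^r$. The sum is at most $\sum_{0<i<2^r}\chi(i2^{-r})\le2^r\int\chi$. For (b), write the sum as $k\chi_-+\int_{\chi_-}^{\chi_+}\#\{j\le k:\chi(\sigma_j)>s\}\,ds$ and apply (2). ∎

## III. Problem Statement

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with intervals $h_k=t_{k+1}-t_k$. Let $N(t)$ be the number of sampling instants, or *exchanges*, in $[0,t]$. On $[t_k,t_{k+1})$, a chain of $m$ integrators follows

$$x_i^{(m)}(t)=\sum_{r=0}^{m-1}a_r\Big(\frac1{\delta_i}\sum_{j\in\mathcal N_i}x_j^{(r)}(t_k)-x_i^{(r)}(t)\Big). \tag{3}$$

We assume only that $s^m+a_{m-1}s^{m-1}+\dots+a_0$ is Hurwitz. For $m=2$ this is the protocol of [1], with $a_0=k_p$ and $a_1=k_d$.

More generally, we consider agents

$$\dot\xi_i(t)=A\xi_i(t)+\frac{b}{\delta_i}\sum_{j\in\mathcal N_i}c\,\xi_j(t_k), \tag{4}$$

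where $b$ is a column and $c$ is a row. Throughout, $A$ is Hurwitz, $(A,b,c)$ is controllable and observable, and $\mathbf e=-A^{-1}b$ satisfies $c\mathbf e=1$.

The agent has *type $m$* if $A_0=A+bc$ has the eigenvalue $0$ with algebraic multiplicity $m$, and its other eigenvalues have negative real parts. The chain (3) has type $m$. For it, $A$ is a companion matrix, $b=(0,\dots,0,a_0)^T$, $c=(a_0,\dots,a_{m-1})/a_0$ and $\mathbf e=(1,0,\dots,0)^T$.

Write each state as $\xi=y\mathbf e+w$, with $y=c\xi$ and $w\in\ker c$. With $|w|$ the Euclidean norm, the distance from consensus at rest is

$$D(t)=\min_{\gamma\in\mathbb R}\Big(\sum_i\delta_i\big[(y_i(t)-\gamma)^2+|w_i(t)|^2\big]\Big)^{1/2}.$$

For a given schedule and $0<g\le1/4$, let $E(t,g)$ be the supremum of $D(t)/D(0)$ over all graphs, of any size, with gap at least $g$, and all initial states with $D(0)>0$.

A *profile* is a nondecreasing function $\rho:(0,1/4]\to(0,\infty)$, extended as a constant to the right. A schedule *attains $\rho$ in time* if there is $\alpha>0$ such that

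$$\limsup_{t\to\infty}\frac{\ln E(t,g)}{t}\le-\alpha\rho(g)\qquad\text{for all }g\in(0,1/4].$$

It *attains $\rho$ in exchanges* if this holds with $N(t)$ in the denominator. The problem is to find all attainable profiles.

## IV. Convergence properties

### A. Decoupling of the modes

As in [1], [2], we diagonalize $W_d$. Over an interval of length $h$, the mode with eigenvalue $1-\mu$ is multiplied by

$$\Phi_h(\mu)=e^{Ah}+(1-\mu)(I-e^{Ah})\mathbf ec. \tag{5}$$

Let $\Phi(t,\mu)=\Phi_{t-t_k}(\mu)\Phi_{h_{k-1}}(\mu)\cdots\Phi_{h_0}(\mu)$ for $t\in[t_k,t_{k+1})$, and put $F(t,\mu)=c\Phi(t,\mu)\mathbf e$. Since $\Phi_h(0)\mathbf e=\mathbf e$, the polynomial $F(t,\cdot)$ satisfies $F(t,0)=1$.

The mode $\mu=0$ is the *unitary eigenvalue mode* (UEM). It describes the mean of the network and obeys

$$y^+=y+ce^{Ah}w,\qquad w^+=M_hw,\qquad M_h=(I-\mathbf ec)e^{Ah}\big|_{\ker c}. \tag{6}$$

Let $M(t)$ be the map $w(0)\mapsto w(t)$ of this mode.

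We use the norms $|\xi|_1=|y|+|w|$ and $|\xi|_2=(|y|^2+|w|^2)^{1/2}$. The induced norms differ by a factor of at most $\sqrt2$. Note that $\|X\|_1$ is the larger of $|X\mathbf e|_1$ and the norm of the restriction of $X$ to $\ker c$.

A *word* is a finite list of sampling intervals. We identify it with the corresponding product $Y(\mu)$ of matrices (5), the earliest factor being on the right.

**Lemma 2.** For $0<g\le1/4$,
$$\max_{g\le\mu\le1/2}\|\Phi(t,\mu)\|_2\le E(t,g)\le\max\Big\{\|M(t)\|,\max_{g\le\mu\le2}\|\Phi(t,\mu)\|_2\Big\}.$$

*Proof:* In an orthonormal eigenbasis of $W_d$, $D^2$ is the sum of the squared norms of the modes with $\mu>0$ and of the $w$-part of the UEM. This gives the upper bound.

Let $\mu=r/s\le1/2$, with positive integers $r,s$. Join two cliques of $2s-r+1$ nodes by an $r$-regular bipartite graph. All degrees equal $2s$. The vector equal to $1$ on one clique and $-1$ on the other has eigenvalue $1-\mu$. On vectors with zero sum on each clique, the Rayleigh quotient is at most $(r-1)/(2s)<1/2$. Hence the gap is $\mu$. This gives the lower bound for rational $\mu$, and continuity gives the rest. ∎

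For the chain with $m=2$, we rescale time so that $a_0=1$ and $a_1=d>0$. Let $f''+df'+f=0$, $f(0)=1$, $f'(0)=0$, and $p=-f'$. In position and velocity coordinates $(z,v)$, with $f$ and $p$ evaluated at $h$,

$$\Phi_h(\mu)=\begin{bmatrix}1-\mu(1-f)&p+(1-\mu)d(1-f)\\-\mu p&f-\mu dp\end{bmatrix}. \tag{7}$$

### B. Limits on the convergence rate

**Theorem 3.** For any agent (4), a profile attained in time or in exchanges satisfies (1).

*Proof:* Let $T$ stand for $t$ or $N(t)$, as appropriate. For complex $|\mu|\le2$, formula (5) gives $\|\Phi_h(\mu)\|_2\le e^{C\min(h,1)}$. Hence $\ln|F(t,\mu)|\le CT$.

Put $r=1/4$ and fix $0<\omega\le r/2$. The polynomial $z\mapsto F(t,\omega^2+z^2)$ equals $1$ at $z=\mathrm i\omega$. In the upper half-disc of radius $r$, harmonic measure at $\mathrm i\omega$ gives mass $\frac4\pi\arctan(\omega/r)$ to the arc. Its density on the diameter is

$$q(x)=\frac\omega\pi\Big(\frac1{x^2+\omega^2}-\frac{r^2}{r^4+\omega^2x^2}\Big),$$

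which is at least $\omega/(2\pi(x^2+\omega^2))$ for $|x|\le r/2$. Therefore

$$0\le C\omega+\int_{-r}^r\frac{\ln|F(t,\omega^2+x^2)|}{T}\,q(x)\,dx .$$

The fraction is bounded above by $C$. By Lemma 2, its upper limit as $t\to\infty$ is at most $-\alpha\rho(x^2)$. Fatou's lemma gives
$$\int_0^{r/2}\frac{\rho(x^2)}{x^2+\omega^2}\,dx\le C,$$
uniformly in $\omega$. Let $\omega\to0$ and substitute $g=x^2$. ∎

In the following cases the limit is much lower.

**Theorem 4.**

(a) For the chain (3) with $m\le2$, every schedule satisfies $E(t,g)\ge e^{-CgN(t)}$, with $C$ depending only on the gains. For $m=1$, also $E(t,g)\ge e^{-Cgt}$.

(b) For any agent, suppose that $\|M_{h_{j-1}}\cdots M_{h_i}\|\le C_1q^{j-i}$ for all $j\ge i$, where $q<1$. Then $E(t,g)\ge e^{-CgN(t)}$, with $C$ depending also on $C_1$ and $q$.

(c) For any agent, a schedule that repeats one word attains only profiles $\rho=O(g)$.

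*Proof:* Suppose that

$$|F(t,\mu)|\le e^{C|\mu|T}\qquad\text{for complex }|\mu|\le1. \tag{8}$$

Consider the disc $|\mu|<2g$ slit along $[g,2g]$. By scaling, the harmonic measure $\theta>0$ of the slit at $0$ does not depend on $g$. Lemma 2 gives $0\le\theta\ln E(t,g)+2CgT$. So for (a) and (b) it suffices to prove (8).

(a) For $m=1$ we have $\Phi_h=1-\mu(1-e^{-a_0h})$, and (8) holds with both $T=t$ and $T=N(t)$.

For $m=2$, put $\hat h=\min(h,1)$, $\omega=|\mu|^{1/2}$ and $Z=\omega z$. The function $f^2+p^2$ decreases strictly from $1$, and $p\sim h$ near $0$. Hence $1-f^2\ge\alpha\hat h^2$. Also $|p|+|1-f|\le C\hat h$. By (7),

$$|Z^+|^2+|v^+|^2\le(1+C\omega^2)(|Z|^2+|v|^2)-\alpha\hat h^2|v|^2+C\omega\hat h|Z||v|.$$

The last two terms add up to at most $C\omega^2|Z|^2$. Starting from $(z,v)=(1,0)$, we get $|z|,|v|\le e^{C|\mu|N(t)}$. The inequality $|v^+|\le|v|+C|\mu|(|z|+|v|)$ then gives $|v|\le C|\mu|N(t)e^{C|\mu|N(t)}$. Since $F=z+dv$, (8) follows.

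(b) Let $K$ bound the norm of $ce^{Ah}$ on $\ker c$ for all $h$, and define
$$V_i(\xi)=|y|+K\sum_{j\ge i}|M_{h_{j-1}}\cdots M_{h_i}w|,$$
where the empty product is the identity. These norms are uniformly equivalent to $|\xi|_1$. By (6), both $V_{i+1}(\Phi_{h_i}(0)\xi)$ and $|c\Phi_h(0)\xi|$, for any $h$, are at most $V_i(\xi)$. Since $\Phi_h(\mu)-\Phi_h(0)=O(|\mu|)$ uniformly in $h$, each exchange costs a factor of at most $1+C|\mu|$. This proves (8).

(c) Let $U$ be the word. The matrix $U(0)$ has the eigenvalue $1$. The product of the eigenvalues of $U(\mu)$ that tend to $1$ is analytic near $\mu=0$, so it equals $1+O(\mu)$. Thus $U(g)$ has spectral radius at least $1-Cg$ for small $g$. Apply Lemma 2 at the multiples of the period. ∎

### C. Stability analysis of three sampling patterns

The first word damps all modes, for every agent.

**Lemma 5.** There is a word $P$ of three intervals such that, for $0\le\mu\le2$ and $w\in\ker c$,
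$$\|P(\mu)\|_1\le1-\mu/4,\qquad|P(\mu)w|_1\le|w|/4 .$$

*Proof:* The function $ce^{Ah}\mathbf e$ equals $1$ at $h=0$ and tends to $0$. Choose $h_*$ where it equals $1/2$. Then $c\Phi_{h_*}(\mu)\mathbf e=1-\mu/2$. As $H\to\infty$, the coefficients of $P=\Phi_H\Phi_{h_*}\Phi_H$ tend to those of
$$P_\infty(\mu)=(1-\mu)^2(1-\mu/2)\,\mathbf ec.$$
The polynomial $(P-P_\infty)\mathbf e$ vanishes at $\mu=0$, so for large $H$ its norm is at most $\mu/4$ on $[0,2]$. Moreover $P_\infty$ vanishes on $\ker c$. Both claims follow. ∎

Repeating $P$ gives $E(t,g)\le Ce^{-gN(t)/12}$. So the profile $\rho(g)=g$ is always attainable, both in time and in exchanges.

Call $U$ a *flip word* if $U(0)$ has a simple eigenvalue $-\beta<-1$ and all its other eigenvalues have modulus less than $\beta$.

**Lemma 6.** Every agent of type $m\ge3$ has a flip word.

*Proof:* If $A_0\xi=0$, then $\xi=(c\xi)\mathbf e$. So the eigenvalue $0$ has a single Jordan chain $e_1=\mathbf e,e_2,\dots,e_m$, with $A_0e_{j+1}=e_j$. Let $\phi$ be the row with $\phi e_m=1$ that vanishes on $e_1,\dots,e_{m-1}$ and on the stable subspace of $A_0$. Then $\phi A_0=0$, and $s^m(sI-A_0)^{-1}\to\mathbf e\phi$ as $s\to0$. Multiply the identity
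$$1+c(sI-A_0)^{-1}b=\frac{\det(sI-A)}{\det(sI-A_0)}$$
by $s^m$ and let $s\to0$. The right side tends to a ratio of constant terms of monic Hurwitz polynomials. Hence $\phi b>0$.

The function $\xi(h)=\Phi_h(0)e_2$ satisfies $\dot\xi=A_0\xi-bc(\xi-e_2)$ and $\dot\xi(0)=\mathbf e$. Since $m\ge3$, we have $\phi e_2=0$, and so
$$\phi\,\Phi_h(0)e_2=-\tfrac12(\phi b)h^2+O(h^3).$$
Fix $h>0$ for which this number is negative.

On the quotient of the state space by $\mathbb R\mathbf e$,
$$(m-2)!\,T^{2-m}e^{A_0T}\Phi_h(0)\longrightarrow e_2\phi\,\Phi_h(0)\qquad(T\to\infty).$$
The limit has rank one and negative trace. Hence, for large $T$, the real matrix $e^{A_0T}\Phi_h(0)$ has on the quotient a simple, strictly dominant eigenvalue below $-1$. Its eigenvalue on $\mathbb R\mathbf e$ is $1$.

Finally, $\Phi_s(0)=I+sA_0+O(s^2)$, so $\Phi_{T/k}(0)^k\to e^{A_0T}$. Thus $\Phi_{T/k}^k\Phi_h$ is a flip word for large $k$. ∎

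The next lemma is the central step. It builds a word that acts like the long step $1-\eta\mu$ and has only logarithmic length.

**Lemma 7.** Suppose that a flip word exists. Then there are $\eta_0\ge4$ and $0<\underline\tau<\bar\tau$ with the following property. For every $\eta\ge\eta_0$ there is a word $X_\eta$ of at most $C\ln\eta$ intervals, all in $[\underline\tau,\bar\tau]$, such that

$$\|X_\eta(\mu)\|_1\le e^{C\mu\ln^2\eta}\big(|1-\eta\mu|+\eta\mu^{3/2}\big),\qquad0\le\mu\le2. \tag{9}$$

*Proof:* For a word $Y$, let $Y_0$ and $Y'$ be its value and its derivative at $\mu=0$. Recall that $Y_0\mathbf e=\mathbf e$.

*Step 1: the step length of a word.* By Lemma 5,
$$P_0^j=\mathbf e\ell+R_j,\qquad\|R_j\|_1\le2\cdot4^{-j},$$
where $\ell$ is a row with $\ell\mathbf e=1$ and $|\ell w|\le|w|/4$ on $\ker c$. Define

$$r=\sum_{j\ge0}R_jP'\mathbf e,\qquad J_Y(x)=Y_0x+Y'\mathbf e,\qquad\eta(Y)=-\ell J_Y(r).$$

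The product rule gives $J_{YG}=J_Y\circ J_G$. Also $J_Y(x+s\mathbf e)=J_Y(x)+s\mathbf e$. From $P_0R_j=R_{j+1}$ we get $J_P(r)=r+(\ell P'\mathbf e)\mathbf e$. Hence

$$\eta(YP)=\eta(Y)-\ell P'\mathbf e. \tag{10}$$

*Step 2: exponentially long steps.* Let $U$ be a flip word. Replacing it by $U^3$, we may assume that it has $3q$ intervals. Let $u$ and $u^*$ be real right and left eigenvectors of $U_0$ for $-\beta$, with $u^*u=1$. Then $u^*\mathbf e=0$. Summing a geometric series gives

$$J_{U^L}(x)=(-\beta)^L(u^*x-x_*)u+o(\beta^L),\qquad x_*=\frac{u^*U'\mathbf e}{1+\beta}.$$

We choose a word $Q$ that excites this growth and a word $S$ that detects it.

For $Q=\Phi_h\Phi_H$, the number $u^*J_Q(r)$ tends to $u^*e^{Ah}\mathbf e$ as $H\to\infty$. The derivative of this limit in $h$ is $-u^*e^{Ah}b$, which is not identically zero, by controllability. So we can fix $Q$ with $u^*J_Q(r)\ne x_*$.

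For $S=\Phi_H\Phi_h$, the number $\ell S_0u$ tends to $cu+ce^{Ah}(u-\mathbf e\,cu)$ as $H\to\infty$. Since $u\notin\mathbb R\mathbf e$, observability shows that the second term is not identically zero. It tends to zero as $h\to\infty$, so it is not constant. So we can fix $S$ with $\ell S_0u\ne0$.

It follows that, for some $\kappa\ne0$,

$$\eta(SU^LQ)=(\kappa+o(1))(-\beta)^L. \tag{11}$$

*Step 3: every large length occurs.* The words $UQ$ and $QP^q$ have the same number of intervals. Interpolate linearly between their lists of intervals, to get words $G_\theta$, $0\le\theta\le1$. By (10) and (11), for large $L$ the endpoint values of the continuous function $\theta\mapsto\eta(SU^LG_\theta)$ have opposite signs and modulus at least $|\kappa|\beta^L/2$.

Given a large $\eta$, take the least $L$ with $|\kappa|\beta^L/2\ge\eta$. Choose $\theta$ so that $Y=SU^LG_\theta$ has $\eta(Y)=\eta$, and set

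$$X=X_\eta=P^KYP^K,\qquad K=\lceil\log_2\eta\rceil.$$

Both $K$ and $L$ are of order $\ln\eta$, and $\beta^L\le C\eta$. All intervals of $X$ lie between the shortest and the longest interval of $P,Q,S,U$. These two numbers are $\underline\tau$ and $\bar\tau$.

*Step 4: expansion in $\mu$.* In a suitable fixed norm, $U_0$ has norm $\beta$. So for complex $|\mu|\le2$, $U(\mu)$ has norm at most $\beta(1+C|\mu|)$. Similarly $\|P(\mu)\|_1\le1+C|\mu|$. Thus

$$\|Y(\mu)\|_1+\|X(\mu)\|_1\le C\eta\,e^{CL|\mu|}. \tag{12}$$

In particular $Y_0=O(\eta)$ and, by Cauchy's estimate, $Y'=O(L\eta)$. Since $4^{-K}\le\eta^{-2}$, both $Y_0P_0^K$ and $X_0$ equal $\mathbf e\ell+O(1/\eta)$. Furthermore,

$$(P^K)'=\sum_{j<K}P_0^jP'P_0^{K-1-j}=\mathbf e\pi_K+r\ell+O(K4^{-K}),$$

where $\pi_K$ is a row of size $O(K)$. The three terms of $X'$ are therefore

$$\begin{aligned}(P^K)'Y_0P_0^K&=O(L),\\ P_0^KY'P_0^K&=(\ell Y'\mathbf e)\,\mathbf e\ell+O(1),\\ P_0^KY_0(P^K)'&=(\ell Y_0r)\,\mathbf e\ell+O(L).\end{aligned}$$

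So $X'=-\eta\,\mathbf e\ell+O(L)$. Put $x=\eta\mu$, and bound the Taylor remainder by using (12) on the circle $|\mu|=2/L$. This gives

$$X(\mu)=X_0-x\,\mathbf e\ell+O\big(L^2\mu(1+x)\big),\qquad0\le\mu\le1/L.$$

*Step 5: the norm bound.* The matrix $X_0-x\,\mathbf e\ell$ sends $\mathbf e$ to $(1-x)\mathbf e$. On $\ker c$ its norm is at most $|1-x|/4+C/\eta$. If $x\le1/2$, this is at most $|1-x|$ for large $\eta$. Otherwise $C/\eta\le2C\mu$. Hence

$$\|X(\mu)\|_1\le e^{CL\mu}\big(|1-x|+CL^2\mu(1+x)\big)$$

for $0\le\mu\le1/L$. For $1/L\le\mu\le2$ the same bound follows from (12), because then $L^2\mu x\ge\eta$.

If $x\notin[1/2,2]$, then $1+x\le3|1-x|$, and (9) follows. If $x\in[1/2,2]$, then $\mu\le2/\eta$. In that case $CL^2\mu(1+x)\le x\sqrt\mu$ for large $\eta$, and (9) follows again. ∎

### D. Consensus among agents

We can now prove the main result.

**Theorem 8.** Let the agent (4) have type $m\ge3$, or more generally have a flip word. For a profile $\rho$, the following are equivalent:

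1. Some schedule attains $\rho$ in time.
2. Some schedule attains $\rho$ in exchanges.
3. Condition (1) holds.

When they hold, there is a schedule with $\underline\tau\le h_k\le\bar\tau$ such that, for all $t\ge0$ and $0<g\le1/4$,

$$E(t,g)\le\exp\Big(C\ln^2\frac1g-\alpha\rho(g)\max\{t,N(t)\}\Big). \tag{13}$$

Here $\underline\tau,\bar\tau$ depend only on the agent, and $C,\alpha$ only on the agent and $\rho$. Under this schedule, on every connected graph, all states converge to a common point $\gamma\mathbf e$.

*Proof:* By Theorem 3 and Lemma 6, it remains to construct the schedule from (1) and a flip word. Adding $\mu^{3/4}$ to $\rho(\mu)$ preserves (1), so we may assume $\rho(\mu)\ge\mu^{3/4}$ on $(0,2]$.

*Step 1: the schedule.* Put $\zeta_0=\eta_0^{-1/2}$. By (1), for a suitable constant $\Lambda$,

$$\varphi(\zeta)=\frac1\Lambda\int_0^\zeta\frac{\rho(s^2)}{s^2}\,ds$$

is a bounded probability density on $(0,\zeta_0)$. Its quantile function satisfies $\zeta(\sigma)\ge\alpha\sigma$. Set $\eta_j=\zeta(\sigma_j)^{-2}$, so that $\eta_0\le\eta_j\le Cj^2$. The schedule is a succession of rounds. Round $j$ is the word $P^{K_0}X_{\eta_j}$, where the integer $K_0\ge1$ is fixed below.

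*Step 2: the mean effect of a long step.* For $0<\mu\le2$ and $\omega=\sqrt\mu$, we claim that

$$\int_0^{\zeta_0}\ln\Big(\Big|1-\frac{\omega^2}{\zeta^2}\Big|+\frac{\omega^3}{\zeta^2}\Big)\varphi(\zeta)\,d\zeta\le-\frac{\rho(\mu)}{8\Lambda}+C\mu. \tag{14}$$

The left side is bounded above uniformly in $\mu$, so we may assume $\omega<\zeta_0/2$. Since $\ln(1+s)\le Cs^{3/4}$, deleting the term $\omega^3/\zeta^2$ changes the integral by at most

$$C\omega\int_0^\infty\Big(\frac{\omega}{|z^2-1|}\Big)^{3/4}dz\le C\mu^{7/8}\le\frac{\mu^{3/4}}{8\Lambda}+C\mu. \tag{15}$$

To evaluate what remains, let
$$\psi(x)=\int_0^x\ln|1-z^{-2}|\,dz=(x+1)\ln(x+1)+(x-1)\ln|x-1|-2x\ln x.$$
This function vanishes at $0$ and at infinity. It first increases and then decreases, so it is nonnegative. For $x\ge1$ it equals $-\int_x^\infty\ln(1-z^{-2})\,dz$. Hence $\psi(x)\ge1/x$ for $x\ge1$, and $\psi(x)\le2/x$ for $x\ge2$. Integration by parts gives

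$$\begin{aligned}\int_0^{\zeta_0}\ln\Big|1-\frac{\omega^2}{\zeta^2}\Big|\,\varphi(\zeta)\,d\zeta&=\omega\psi\Big(\frac{\zeta_0}\omega\Big)\varphi(\zeta_0)-\frac\omega\Lambda\int_0^{\zeta_0}\psi\Big(\frac s\omega\Big)\frac{\rho(s^2)}{s^2}\,ds\\&\le C\mu-\frac{\omega\rho(\mu)}{2\Lambda}\int_\omega^{2\omega}\frac{ds}{s^2}=C\mu-\frac{\rho(\mu)}{4\Lambda}.\end{aligned}$$

Together with (15), this proves (14).

*Step 3: the first $k$ rounds.* Let $\chi(\sigma)=\ln(|1-x|+x\sqrt\mu)$, where $x=\mu\zeta(\sigma)^{-2}$. The argument of the logarithm is convex in $x$, and $x$ is monotone in $\sigma$. So the sublevel sets of $\chi$ are intervals. Lemma 1(b) applies with $\chi_-=\ln\min(1,\sqrt\mu)$ and $\chi_+=\ln(Ck^2)$, and $\int\chi$ is the left side of (14). Lemma 1(a) gives $\sum_{j\le k}\ln^2\eta_j\le Ck$.

By (9) and Lemma 5, the logarithm of the norm of the product of the first $k$ rounds is therefore at most

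$$k\Big(-\frac{\rho(\mu)}{8\Lambda}+C\mu-\frac{K_0\mu}4\Big)+C\ln^2\frac{4k}\mu .$$

Here $C$ does not depend on $K_0$. Fix $K_0\ge4C$.

*Step 4: all times.* Let $t$ lie in round $k+1$, with $k\ge0$. By Lemma 1(a), the first $k+1$ rounds contain at most $C(k+1)$ intervals. So $\max\{t,N(t)\}\le C(k+1)$. The unfinished round has at most $C\ln(k+2)$ intervals and contributes a factor of at most $(k+2)^C$. Thus, for $g\le\mu\le2$,

$$\ln\|\Phi(t,\mu)\|_1\le-\alpha\rho(g)k+C\ln^2\frac{k+2}g .$$

Since $(k+2)/g\le(2+gk)/g^2$, the last term is at most $C\ln^2(1/g)+\alpha gk/2$, with a larger $C$. As $\rho(g)\ge g$, these modes obey the bound (13).

For the UEM, (9) gives $\|X_\eta(0)\|_1\le1$. By (6) and Lemma 5, each round reduces $|w|$ by a factor of at least $4$. So $\|M(t)\|\le4^{-k}(k+2)^C$, and Lemma 2 yields (13).

Finally, the $y$-part of the UEM moves by at most $4^{-k}(k+2)^C|w(0)|$ during round $k+1$. Hence it converges to some $\gamma$, and all states converge to $\gamma\mathbf e$. ∎

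By Theorem 4(a), the protocol of [1] cannot be accelerated in exchanges. It can still be accelerated in time, because a short sampling interval $h$ acts as a friction proportional to $h$.

**Lemma 9.** For the matrices (7) there are $h_0\in(0,1]$, $C_0\ge1$ and norms $|\cdot|_\mu$, $0<\mu\le2$, uniformly equivalent to $(\mu z^2+v^2)^{1/2}$, such that for $0<h\le h_0$:

(a) $\|\Phi_h(\mu)\|_\mu\le e^{-\alpha\mu h}$.

(b) If $k\ge C_0/h^2$, then $0<f(h)^k\le1/2$, and $\|\Phi_h(\mu)^k\|_\mu\le1/2$ for $\mu\ge h^2$.

*Proof:* Put $\omega=\sqrt\mu$, $Z=\omega z$ and $s=h+\mu$. Since $p=h+O(h^2)$ and $1-f=h^2/2+O(h^3)$,

$$Z^+=(1+O(\mu h^2))Z+\omega h(1+O(h))v,\qquad v^+=-\omega h(1+O(h))Z+(1-\Gamma)v,$$

where $\alpha hs\le\Gamma\le Chs$ for small $h$. The coefficient of $Zv$ is $O(\omega h^2)$ in the increment of $Z^2+v^2$, and $O(hs)$ in the increment of $Zv$. For small $h$, Young's inequality gives

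$$\begin{aligned}(Z^2+v^2)^+-(Z^2+v^2)&\le C\mu h^2Z^2-\alpha hs\,v^2,\\(Zv)^+-Zv&\le-\tfrac12\omega hZ^2+Ch(\omega+s^2/\omega)v^2.\end{aligned}$$

Let $V_\theta=Z^2+v^2+\varepsilon\theta Zv$. We use $\theta=\omega$ and, when $\omega\ge h$, also $\theta=s/\omega$. In both cases
$$\omega\le\theta\le3,\qquad\theta\omega\le s,\qquad\theta(\omega+s^2/\omega)\le10s.$$
Choose first $\varepsilon\le1/3$ small and then $h_0$ small. Then $V_\theta^+\le(1-\alpha h\theta\omega)V_\theta$, and $V_\theta$ lies between $\frac12$ and $\frac32$ times $Z^2+v^2$.

The choice $\theta=\omega$ defines $|\cdot|_\mu^2$ and proves (a). The choice $\theta=s/\omega$ gives a factor of at most $1-\alpha h^2$ per interval. Together with $0<f\le1-h^2/4$, this proves (b). ∎

Part (a) also shows that, for intervals at most $h_0$, the modes with $\mu>0$ decay without any bound on $\lambda_2$.

**Theorem 10.** For the chain (3) with $m=2$ and any $\bar\tau>0$, a profile is attained in time by a schedule with $0<h_k\le\bar\tau$ if and only if (1) holds. The schedule can be chosen so that $E(t,g)\le g^{-C}e^{-\alpha\rho(g)t}$ and the agents converge to a common fixed position. The constants depend only on the gains, $\rho$ and $\bar\tau$.

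*Proof:* Necessity is Theorem 3. For sufficiency we may assume $\rho(g)\ge g$. Let $h(\sigma)$ be the quantile function of the probability density proportional to $\rho(4h^2)/h$ on $(0,\min\{h_0,\bar\tau\})$. By (1), this density exists and $1/h(\sigma)$ is integrable.

Round $j$ consists of $\lceil C_0/h^2\rceil$ intervals of length $h=h(\sigma_j)$. It lasts at least $C_0$ and at most $C/h$. By Lemma 1(a), the first $k$ rounds last at most $Ck$.

The interval $\{\sigma:h(\sigma)\le\sqrt g\}$ has length at least $\alpha\rho(g)$. Indeed, either it is all of $(0,1)$, or we may integrate the density over $[\sqrt g/2,\sqrt g]$. By (2) and Lemma 9, at least $\alpha\rho(g)k-C\ln(k+2)$ of the first $k$ rounds halve the norm of every mode with $\mu\ge g$. No interval, complete or partial, increases that norm. So, during round $k+1$,

$$\|\Phi(t,\mu)\|_2\le Cg^{-1/2}(k+2)^C2^{-\alpha\rho(g)k}.$$

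In the UEM, the velocity is at most $2^{-k}|v(0)|$ during this round, and the position moves by at most $C(k+1)2^{-k}|v(0)|$. Using $k+2\le(2+gk)/g$, we conclude as in Step 4 above. ∎

Theorems 4, 8 and 10 and Lemma 5 together prove the table in Section I.

## V. Examples

*Triple integrators.* Take (3) with local polynomial $(s+1)^3$. In velocity and acceleration coordinates,

$$M_h=e^{-h}\begin{bmatrix}1+h+h^2/2&h+h^2\\-h^2/2&1+h-h^2\end{bmatrix}.$$

The matrix $M_{0.05}^{200}M_2$ has trace about $-1.19$ and determinant about $0.063$, so its dominant eigenvalue is about $-1.13$. This illustrates Lemma 6: one interval of length $2$ followed by $200$ intervals of length $0.05$ is a flip word.

*Number of exchanges.* With $\rho(g)=\sqrt g/\ln^2(1/g)$, the bound (13) gives $D(t)\le\epsilon D(0)$ after

$$O\Big(g^{-1/2}\ln^2\frac1g\,\Big(\ln\frac1\epsilon+\ln^2\frac1g\Big)\Big)$$

exchanges. On a path of $n$ agents the gap is $1-\cos(\pi/(n-1))$. A fixed accuracy is then reached after $O(n\ln^4n)$ exchanges, by a schedule that does not depend on $n$.

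*Double integrators with integral action.* Let $\varepsilon_i$ be the right side of (3) for $m=2$, with the gains $k_p=k_d=1$ used in [1]. Under $\ddot x_i=\varepsilon_i$, every schedule needs at least $\alpha g^{-1}\ln(1/\epsilon)$ exchanges in the worst case. Now add a local integrator:
$$\ddot x_i=\varepsilon_i+k_Iq_i,\qquad\dot q_i=\varepsilon_i.$$
The transmitted data are unchanged. The local polynomial $s^3+s^2+(1+k_I)s+k_I$ is Hurwitz for every $k_I>0$, and the agent has type $3$. So Theorem 8 applies, and the smaller count displayed above is achieved.

## VI. Conclusions and future work

For integrator chains with fixed stabilizing gains on an unknown undirected graph, we have determined, up to constants, the rates that a sampling schedule can guarantee. From order three on, intervals bounded above and below attain every profile that satisfies (1). Double integrators attain these profiles in time only, and single integrators cannot be accelerated.

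Two questions remain open. First, the schedule of Theorem 8 excites an instability on purpose. The bound (13) allows a transient of size $\exp(C\ln^2(1/g))$, and we have proved no robustness to noise or timing errors. It would be useful to know the best rate under a prescribed bound on the transient. Second, for general agents a flip word is sufficient for acceleration in exchanges, while failure of uniform exponential stability of the UEM is necessary. An exact criterion between these two conditions has yet to be found.
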